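# The Worst Latency for Delayed Synchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Synchronous SGD (DS-SGD) hides network latency by applying each local gradient at once and exchanging it for the global average $d$ steps later. With no delay it is minibatch SGD, and with a delay longer than the run it is independent SGD on each worker. Both extremes converge at rate $O(N^{-1/2})$ in $N$ steps. We ask **which delay in between is the worst**. For a smooth convex objective shared by all workers, we determine the worst-case error of DS-SGD up to a logarithmic factor, for all delays up to order $N/\log^2N$. With the best constant stepsize, the worst delay is about $N^{5/7}$ and the error there is $\tilde\Theta(N^{-2/7})$. Beyond that point a slower network improves the rate. Once the delay is polynomially larger than $\sqrt N$, DS-SGD is polynomially worse in this range than a single worker that never communicates.

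## 1. Introduction

When workers sit on different continents, a message stays in flight for many gradient steps. DS-SGD (Anonymous, n.d.), also known as Delayed Gradient Averaging (Zhu et al., 2021), keeps the workers busy during that time. Each worker uses its own gradient as a placeholder for the average that has not yet arrived.

It is tempting to regard this as Local SGD without the waiting. On a shared convex objective, Local SGD keeps the single-worker rate however rarely it averages. One would expect the same of DS-SGD, since each correction replaces a noisy gradient by a less noisy one.

This expectation is false. The correction subtracts the worker's own past gradient, so each disagreement between workers is replayed $d$ steps later, and the replays can accumulate. We determine how large the effect can be. Our contributions are as follows.

- We prove a convergence bound for stepsizes up to $1/(4L)$ at every delay. It is the usual Local SGD bound with two of its terms multiplied by $1+\min\{\eta Ld,\sqrt{N/d}\}$.
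- We show that this factor is necessary, already for two workers. The noise terms match up to constants, and the optimization term matches up to a logarithmic factor.
- We derive the optimally tuned rate. It is not monotone in the delay, and its worst exponent is $2/7$.

## 2. Background and Related Work

Below, $J$ is the number of workers, $L$ the smoothness, $\sigma^2$ the gradient variance, $B$ the initial distance to a minimizer and $\eta$ the stepsize.

**Overlapping communication and computation.** The original analysis of DS-SGD bounds the squared gradient norm of a non-convex objective. Its delay term is $4\eta^2d^2L^2G^2$, where $G$ bounds the gradients, so it is informative only when $\eta Ld<1$. Recent guarantees for related methods also require the local stepsize to be inversely proportional to the round length (Maziane et al., 2026; Kopyshevskiy et al., 2026). We know of no published lower bound for DS-SGD beyond those that hold for all algorithms.

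**Delayed SGD** applies only the stale average and uses no placeholder. Its convex rate is $O(LB^2d/N+\sigma B/\sqrt{JN})$, obtained with $\eta=O(1/(Ld))$ (Stich & Karimireddy, 2020).

**Local SGD** averages the models every $d$ steps. Its rate on a shared convex objective is

$$\frac{LB^2}{N}+\frac{\sigma B}{\sqrt{JN}}+\min\Big\{\frac{\sigma B}{\sqrt N},\Big(\frac{L\sigma^2B^4d}{N^2}\Big)^{1/3}\Big\}.$$

The upper bound is from Khaled et al. (2020) and Woodworth et al. (2020), and the matching lower bound is from Glasgow et al. (2022). These are the results closest to ours. For long periods, this rate relies on stepsizes far above $1/(Ld)$.

**Stability and interpolation.** Delay-independent convergence is known for other distributed methods (Hatanaka et al., 2018; Wu et al., 2023). Our upper bound combines perturbed iterates with a frequency-domain argument in the tradition of Zames & Falb (1968) and Lessard et al. (2016). Our lower bounds use the interpolation theorem of Taylor et al. (2017). The device of injecting noise along a fresh coordinate at each step, and then fitting a function to the trajectory, appears in Drori & Shamir (2020).

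This leaves a basic question. Does DS-SGD inherit the robustness of Local SGD to long delays, and if not, where does it lose the most?

## 3. Methodology

All workers start at $w_0$. Worker $j$ draws $g_{n,j}=\nabla F_j(w_{n,j};\zeta_{n,j})$ from an independent sample and updates

$$w_{n+1,j}=w_{n,j}-\eta\,(g_{n,j}-g_{n-d,j}+\bar g_{n-d}),\tag{1}$$

where $\bar g_n=\frac1J\sum_jg_{n,j}$ and gradients with negative index are zero. The output is $\hat w=\frac1{NJ}\sum_{n<N}\sum_jw_{n,j}$.

We take $N\ge4$ and $L,B,\sigma>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Put

$$K=\min\{\eta Ld,\sqrt{N/d}\},\qquad \ell=\log(N+LB/\sigma).$$

### 3.1. Theoretical Analysis

**Assumption 1** (Smooth convex objective). *The function $f$ is convex with $L$-Lipschitz gradient. It has a minimizer $w^*$ with $|w_0-w^*|\le B$ and value $f^*$.*

**Assumption 2** (Bounded variance). *For all $w$ and $j$, we have $\mathbb E\nabla F_j(w;\zeta)=\nabla f(w)$ and $\mathbb E|\nabla F_j(w;\zeta)-\nabla f(w)|^2\le\sigma^2$.*

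**Theorem 3.1.** *Let $1\le d\le N$ and $\frac1{LN}\le\eta\le\frac1{4L}$. Under Assumptions 1 and 2,*

$$\mathbb Ef(\hat w)-f^*\lesssim\frac{\eta\sigma^2}{J}+(1+K)\Big(\frac{B^2}{\eta N}+\eta^2L\sigma^2d\Big).$$

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $J\ge2$, $1\le d\le N/(C_0\ell^2)$ and $\frac1{LN}\le\eta\le\frac1{4L}$. Then on some instance satisfying Assumptions 1 and 2, with probability one,*

$$f(\hat w)-f^*\gtrsim\frac{\eta\sigma^2}{J}+\Big(1+\frac K{\ell^3}\Big)\frac{B^2}{\eta N}+(1+K)\,\eta^2L\sigma^2d.$$

*The same holds for every convex combination of the iterates $w_{n,j}$, $n\le N$, that gives weight at least $1/3$ to the times $n\ge N/2$. This includes the final average $\frac1J\sum_jw_{N,j}$.*

Let $\mathrm{Err}$ be the worst-case value of $\mathbb Ef(\hat w)-f^*$, minimized over all constant stepsizes $\eta>0$.

**Corollary 3.3.** *Define*

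$$\Lambda=\frac{LB^2}N+\Big(\frac{L\sigma^2B^4d}{N^2}\Big)^{1/3},\qquad \Psi=\frac{\sigma B}{\sqrt{JN}}+\Lambda+\min\Big\{\frac{LB^2d}{N},\ \Lambda\sqrt{\frac Nd}\Big\}.$$

*For $1\le d\le N$, we have $\mathrm{Err}\lesssim\min\{LB^2,\Psi\}$. If $J\ge2$ and $d\le N/(C_0\ell^2)$, then also $\mathrm{Err}\gtrsim\ell^{-3}\min\{LB^2,\Psi\}$.*

The proofs are in Appendix A.

**Comparison with Local SGD.** Fix $\eta$ and $d$ with $\eta Ld\ge1$, and let $N$ grow. The worst-case error of Local SGD settles at $O(\eta\sigma^2)$, whatever the period. By our theorems, that of DS-SGD settles at $\Theta(\eta\sigma^2(\eta Ld)^2)$, with no logarithmic gap.

**Comparison with small-stepsize analyses.** Restricting to $\eta\lesssim1/(Ld)$ forces an error of order $LB^2d/N$. Corollary 3.3 breaks this barrier when $\Lambda\sqrt{N/d}\ll LB^2d/N$. It also shows that, up to logarithms, no stepsize breaks it otherwise.

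### 3.2. Where the factor $K$ comes from

This subsection is informal. A worker's offset from the mean is $-\eta$ times the sum of its last $d$ gradient disagreements. An oscillation of period $d$ sums to zero over this window, so it is barely damped.

Suppose that its amplitude is $v$ and that its phase slips by $\delta$ every $d$ steps. The offset is then about $\eta d\delta v$, and the excess loss can be about $\eta d\delta v^2$. The oscillation survives for $d/\delta^2$ steps, so the total loss it causes is proportional to $1/\delta$. Smoothness requires $\delta\gtrsim1/(\eta Ld)$, and nothing more is gained once the lifetime exceeds $N$. Hence the worst choice is $\delta\asymp1/K$.

The hard part is to excite this oscillation with one fixed convex function. We do so twice, drawing the energy once from the initial descent and once from the noise.

## 4. The Rate Across Delays

Set $L=B=\sigma=1$. Table 1 evaluates Corollary 3.3.

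*Table 1. Tuned rates, omitting the common term $1/\sqrt{JN}$. The DS-SGD column is tight up to $\log^3N$.*

| Delay | DS-SGD | Local SGD | Delayed SGD |
|---|---|---|---|
| $1\le d\le N^{1/2}$ | $(d/N^2)^{1/3}$ | $(d/N^2)^{1/3}$ | $d/N$ |
| $N^{1/2}\le d\le N^{5/7}$ | $d/N$ | $N^{-1/2}$ | $d/N$ |
| $N^{5/7}\le d\le N/(C_0\ell^2)$ | $(Nd)^{-1/6}$ | $N^{-1/2}$ | $d/N$ |

**The worst delay.** The curves $d/N$ and $(Nd)^{-1/6}$ cross at $d=N^{5/7}$. For $d\ge N$ no correction arrives, and the rate returns to $O(N^{-1/2})$. Thus, for every $J\ge2$ and all large $N$,

$$N^{-2/7}/\log^3N\ \lesssim\ \sup_d\mathrm{Err}\ \lesssim\ N^{-2/7}.$$

At the worst delay, disconnecting the network improves the guarantee by a factor of about $N^{3/14}$.

**Scope.** These are worst-case statements. The hard instances are high-dimensional and depend on $\eta$, $d$ and $N$. Their noise depends on the position and on the worker. We do not require individual sample losses to be convex or $L$-smooth, and we impose no bound $G$ on the gradients. We do not close the $\ell^3$ gap or determine the exact rate for $N/(C_0\ell^2)<d<N$.

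## 5. Conclusion

We have characterized the convex rate of DS-SGD from short delays to delays nearly as long as the run. The method converges uniformly over all delays, with exponent $2/7$ in place of $1/2$. Overlap saves a constant factor in time over Local SGD that waits for its messages, but it can cost a polynomial factor in accuracy. Whether this cost persists for smooth convex sample losses remains open.

## References

Anonymous. Distributed training across the world. ICML submission, n.d.

Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

Hatanaka, T., Chopra, N., Ishizaki, T., and Li, N. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Automatic Control*, 2018.

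Khaled, A., Mishchenko, K., and Richtárik, P. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.

Kopyshevskiy, D., Thérien, B., Pinto, N., and Oyallon, E. LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991, 2026.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.

Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *JMLR*, 2020. arXiv:1909.05350.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

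Woodworth, B., Patel, K. K., Stich, S. U., Dai, Z., Bullins, B., McMahan, H. B., Shamir, O., and Srebro, N. Is local SGD better than minibatch SGD? *ICML*, 2020.

Wu, X., Liu, C., Magnússon, S., and Johansson, M. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508, 2023.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

Zhu, L., Lin, H., Lu, Y., Lin, Y., and Han, S. Delayed gradient averaging: Tolerate the communication latency for federated learning. *NeurIPS*, 2021.

## A. Supplementary material

Replacing $(f,L,\sigma,\eta)$ by $(\eta f,\eta L,\eta\sigma,1)$ preserves the iterates, $K$ and $\ell$. In A.1–A.4 we therefore take $\eta=1$ and $1/N\le L\le1/4$. We also take $w^*=0$.

### A.1. Proof of Theorem 3.1

Stack the workers' vectors and use the inner product $\langle U,V\rangle=\frac1J\sum_j\langle u_j,v_j\rangle$. Let $P$ average over workers, and let $Q=I-P$. The function $\bar f(W)=\frac1J\sum_jf(w_j)-f^*$ is nonnegative, convex and $L$-smooth.

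Write the stacked stochastic gradient as $G_n=H_n+\Xi_n$, where $H_n=\nabla\bar f(W_n)$. Gradient and noise sequences vanish at negative times. Then (1) gives

$$W_{n+1}=W_n-G_n+QG_{n-d},\qquad QW_n=-\sum_{i=1}^dQG_{n-i}.$$

Smooth convexity gives

$$\bar f(W_n)+\frac{|H_n|^2}{2L}\le\langle H_n,W_n\rangle.\tag{2}$$

Filter the noise by setting $R_n=0$ for $n\le0$ and $R_{n+1}=(1-L)R_n+\Xi_n$. Orthogonality of martingale differences yields

$$\mathbb E|R_n|^2\le\frac{\sigma^2}L,\qquad \mathbb E|R_n-R_{n-d}|^2\le\min\{1,Ld\}^2\frac{\sigma^2}L+\sigma^2d\le2\sigma^2d.$$

Set $V_n=H_n+LR_n$, so that $G_n=V_n+R_{n+1}-R_n$. Also set $D_n=V_n-QV_{n-d}$ and $Z^2=B^2/d+L\sigma^2N$.

**Lemma A.1.** *For $n\le N$,*

$$\sum_{i=1}^d\mathbb E|QV_{n-i}|^2+\sum_{i<n}\mathbb E|QD_i|^2\lesssim Z^2.$$

*Proof.* The point $W_n'=W_n+R_n-QR_{n-d}$ satisfies $W'_{n+1}=W'_n-D_n$. The error $E_n=V_n-\nabla\bar f(W'_n)$ satisfies $|E_n|\le L(2|R_n|+|R_{n-d}|)$, so $\mathbb E|E_n|^2\le9L\sigma^2$. By smoothness,

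$$\bar f(W'_{n+1})\le\bar f(W'_n)-\langle V_n,D_n\rangle+\langle E_n,D_n\rangle+\tfrac18|D_n|^2.$$

We have $2\langle V_n,D_n\rangle=|V_n|^2-|QV_{n-d}|^2+|D_n|^2$ and $\langle E_n,D_n\rangle\le|E_n|^2+\frac14|D_n|^2$. Hence the energy $\mathcal E_n=\bar f(W'_n)+\frac12\sum_{i=1}^d|QV_{n-i}|^2$ obeys

$$\mathbb E\mathcal E_{n+1}+\tfrac18\mathbb E|D_n|^2\le\mathbb E\mathcal E_n+9L\sigma^2.\tag{3}$$

It remains to find a time with small energy. For $n<d$ the workers run plain SGD on the same function. Cocoercivity, averaged over pairs of workers, gives $\langle QH_n,QW_n\rangle\ge|QH_n|^2/L$. Thus

$$\mathbb E|QW_{n+1}|^2\le\mathbb E|QW_n|^2-\mathbb E|QH_n|^2/L+\sigma^2.$$

Since $QW_0=0$, we get $\sum_{n<d}\mathbb E|QH_n|^2\le L\sigma^2d$, and so $\sum_{n<d}\mathbb E|QV_n|^2\le4L\sigma^2d$. As $D_n=V_n$ for $n<d$, this proves the lemma for $n\le d$.

For $n<d$, (2) also gives $\mathbb E|W_{n+1}|^2\le\mathbb E|W_n|^2-2\mathbb E\bar f(W_n)+\sigma^2$. So some $m<d$ has $2\mathbb E\bar f(W_m)\le B^2/d+\sigma^2$. Smoothness and $|H_m|^2\le2L\bar f(W_m)$ give $\bar f(W'_m)\le2\bar f(W_m)+L|R_m|^2$. Because $LN\ge1$, it follows that $\mathbb E\mathcal E_m\lesssim Z^2$. Summing (3) from $m$ finishes the proof. □

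*Proof of Theorem 3.1.* Since $PW_{n+1}=PW_n-PG_n$, telescoping gives

$$\sum_{n<N}\mathbb E\langle PH_n,PW_n\rangle\le\frac{B^2}2+\frac{N\sigma^2}{2J}+\frac12\sum_{n<N}\mathbb E|H_n|^2.\tag{4}$$

Let $h,r,U$ be the sequences $QH,\,LQR,\,QV$, set to zero outside $[0,N)$. Then $U=h+r$. Use the norm $\|h\|^2=\sum_n\mathbb E|h_n|^2$ and its inner product $(\cdot,\cdot)$. Put $(\Delta U)_n=U_n-U_{n-d}$. Lemma A.1, applied at $n=N$ and on $\lceil N/d\rceil$ windows, gives

$$\|r\|+\|\Delta U\|\lesssim Z,\qquad\|h\|\lesssim Z\sqrt{N/d}.$$

Let $(\mathcal AU)_n=\sum_{k=1}^dU_{n-k}$, and split $\mathcal A=\mathcal A_{\rm lo}+\mathcal A_{\rm hi}$ at the frequency $|\theta|=\pi/(2d)$. At low frequencies, the symbol $\sum_ke^{-ik\theta}$ has nonnegative real part and modulus at most $d$. At high frequencies, $|1-e^{-i\theta}|\ge1/d$, so its modulus is at most $d|1-e^{-id\theta}|$. By Parseval's identity,

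$$-(h,\mathcal AU)\le-(h,\mathcal A_{\rm lo}r)-(h,\mathcal A_{\rm hi}U)\le d\|h\|(\|r\|+\|\Delta U\|)\lesssim dZ\|h\|.$$

Young's inequality bounds the right side by $\|h\|^2/(8L)+O(Ld^2Z^2)$. It is also $O(dZ^2\sqrt{N/d})$. Hence $-(h,\mathcal AU)\le\|h\|^2/(8L)+O(KdZ^2)$.

For $n<N$ we have $QW_n=-(\mathcal AU)_n-Q(R_n-R_{n-d})$. Therefore

$$\sum_{n<N}\mathbb E\langle QH_n,QW_n\rangle\le\frac{\|h\|^2}{4L}+O(KdZ^2+L\sigma^2dN).\tag{5}$$

Add (4) and (5) and apply (2), which absorbs the squared gradients. Dividing by $N$ and using Jensen's inequality proves the theorem. □

### A.2. Proof of Theorem 3.2: building instances

It suffices to obtain each term of the bound on its own instance. We prescribe a trajectory and then fit a function to it.

A *state* $\alpha$ consists of a time $0\le n\le N$, a worker $j$, and a full pattern of signs $(\zeta_{i,j'})$. We add one more state $*$, which has zero position and gradient. A *block* assigns to each state a position $x_\alpha$, a gradient $v_\alpha$ and a value $h_\alpha$. Its *gap* is

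$$\Gamma(\alpha,\beta)=h_\beta-h_\alpha-\langle v_\alpha,x_\beta-x_\alpha\rangle-|v_\beta-v_\alpha|^2/L.$$

Gaps add when blocks are placed in orthogonal spaces. Complex spaces are viewed as real ones. Only finitely many vectors occur, so every instance has finite dimension.

We use the following theorem of Taylor et al. (2017). *A finite family $(x_\alpha,v_\alpha,h_\alpha)$ satisfies $f_0(x_\alpha)=h_\alpha$ and $\nabla f_0(x_\alpha)=v_\alpha$ for some convex $L/2$-smooth $f_0$ if and only if all its gaps are nonnegative.*

Three kinds of block are consistent with (1).

- A *common block* is the same for all workers and has $v_n=x_n-x_{n+1}$.
- A *split block* is built from a sequence $S_n$ that vanishes for $n\le0$. Put $x_n=S_n-S_{n-d}$ and $v_n=S_n-S_{n+1}$. Worker $j$ receives $(\xi_j\otimes x_n,\xi_j\otimes v_n,h_n)$. Here the $\xi_j$ are unit vectors with sum zero and pairwise inner product $c_J=-1/(J-1)$.
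- The *noise block* records the positions, exact gradients and values of DS-SGD on $\frac L8|y|^2$, started at zero. Its noise is $\sigma\zeta_{n,j}e_{n,j}$, where the $e_{n,j}$ are orthonormal and the signs are uniform.

For two states with times $n$ and $m$, write $s=|n-m|$. Write $[a]=\min\{1,a\}$.

**Lemma A.2.** *The noise block has nonnegative gaps, and*

$$\Gamma\gtrsim L\sigma^2\big(\min\{s,d,1/L\}+\min\{s,1/L\}/J\big).$$

*For different workers, also $\Gamma\gtrsim L\sigma^2\min\{\max(n,m),d,1/L\}$.*

*Proof.* The gap equals $\frac L{16}|y_\alpha-y_\beta|^2$. Let $\alpha$ be the later state, with time $n$ and worker $j$. For $\max(0,n-d)\le i<n$, its coordinate $(i,j)$ has modulus $\sigma(1-L/4)^{n-1-i}$. This coordinate vanishes in $y_\beta$ if $i\ge m$ or if the workers differ. This gives both bounds, except for the $1/J$ term.

For $m\le i<n$, all $J$ coordinates $(i,\cdot)$ vanish in $y_\beta$. By symmetry, their squares in $y_\alpha$ have the same sum as the squares of coordinate $(i,j)$ over all workers. The sum of that coordinate over workers follows gradient descent. By Cauchy–Schwarz, the sum of squares is at least $\sigma^2(1-L/4)^{2(n-1-i)}/J$. □

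The next lemma turns surplus gap into an error that averaging cannot remove.

**Lemma A.3.** *Let $n_0\ge0$ and $T\ge\max\{2,1/(5L)\}$ be integers with $n_0+T\le N/2$. Put $\rho_n=[(n-n_0)_+/T]$, and fix $\rho_*\in\{0,1\}$. Consider the sum of the noise block and some common and split blocks. Suppose that its initial position has norm at most $B$, and that*

$$\Gamma(\alpha,\beta)\ge E(\rho_\alpha-\rho_\beta)^2\quad\text{for all }\alpha,\beta.$$

*Then on some admissible instance, every output in Theorem 3.2 has error $\gtrsim ET/N$.*

*Proof.* Put $\nu=1/(2N)$ and $b_n=b\rho_n^2(1-\rho_n)^2$, with $b>0$. Add a scalar block $(z_n,-b_n,h_n)$, where $z_0=h_0=0$ and

$$z_{n+1}=(1-\nu)z_n+b_n,\qquad h_{n+1}=h_n-b_n(z_{n+1}-z_n).$$

Give $*$ the data of time $0$ if $\rho_*=0$, and the limit of the data as $n\to\infty$ otherwise. The gap from time $n$ to time $m$ is

$$\pm\sum_{i\text{ between }n\text{ and }m}(b_n-b_i)(z_{i+1}-z_i)-(b_n-b_m)^2/L.$$

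Let $\varrho=|\rho_n-\rho_m|$. Indices before $n_0$ contribute nothing. There are $T\varrho$ indices in $[n_0,n_0+T)$, and each contributes at most $b^2\varrho$ in modulus. Later indices contribute only if $\rho_m=1$. In that case $b_n\le b\varrho^2$, and the total variation of $z$ over those indices is at most $bT$. The gap is therefore at least $-O(b^2T\varrho^2)$.

Take $b^2=cE/T$ with $c$ small. All total gaps are then nonnegative, so an interpolant $f_0$ exists. The function $f=f_0+\nu z^2/2$ is convex, $L$-smooth and minimized at zero. It satisfies $f-f^*\ge\nu z^2/2$, and $z_n$ follows gradient descent on it.

We now define the oracle. By Lemma A.2, a worker's prescribed positions at different times are distinct. Around each distinct position $x$ of worker $j$ at a time $n<N$, place the bump

$$\sigma\langle e_{n,j},w-x\rangle\,(1-|w-x|^2/r^2)_+^2.$$

Its gradient has norm at most $\sigma$ and equals $\sigma e_{n,j}$ at $x$. Choose $r$ so small that the supports are disjoint, and let $\psi_j$ be the sum of the bumps. Then $F_j(w;\zeta)=f(w)+\zeta\psi_j(w)$ satisfies Assumption 2. By induction, DS-SGD follows the prescribed trajectory.

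Finally, $z_n\ge0$ always, and $z_n\gtrsim bT$ for $N/2\le n\le N$. The error is therefore $\gtrsim\nu b^2T^2\asymp ET/N$. □

**The terms without $K$.** The noiseless function $w^2/(4N)$, started at $B$, gives $B^2/N$. Next, apply Lemma A.3 to the noise block alone, with $n_0=\rho_*=0$ and $T=\lfloor N/4\rfloor$. Lemma A.2 allows $E\asymp\sigma^2([Ld]+1/J)$.

Let $K_0$ be a large absolute constant, and take $C_0>K_0^2$. If $K\le K_0$, then $Ld\le K_0$, and Theorem 3.2 is proved. From now on, assume $K>K_0$. In particular, $1/L\le d$.

Below, $\varepsilon$ is a small absolute constant and $A$ is a large one. The constants $K_0$ and $C_0$ are chosen last. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

### A.3. The term $KB^2/(\ell^3N)$

**A slowly decaying oscillation.** Let $\delta=A/K\le\varepsilon$ and $\omega=(2\pi-\delta)/d$. Then $\omega/\delta\le2\pi L/A$. Consider the equation

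$$\frac{e^\gamma-\cos\delta}{\sin\delta}=\frac{e^{-\gamma/d}-\cos\omega}{\sin\omega}.$$

The left side is larger at $\gamma=0$ and smaller at $\gamma=\log\cos\delta$, so a root lies between them. The right side is $O(\omega+\delta^2)$ on this interval. Thus $e^\gamma=\cos\delta+O(\delta\omega+\delta^3)$, and $-\gamma\asymp\delta^2$. The equation says that

$$\lambda=\frac{1-e^{\gamma/d+i\omega}}{1-e^{-\gamma+i\delta}}$$

is real and positive. Moreover, $\lambda\asymp1/(d\delta)\le L/A$, so $\lambda\le L/4$.

**Starting the oscillation.** Let $k=\lceil C\ell\rceil$ for a large constant $C$. Let $\mu(t)$ equal $\varepsilon(1-i)$ for $t\le k$ and $\gamma-i\delta$ for $t\ge k+1$, and let it be affine in between. Define a split block by

$$S_n=r\chi(n/d)\exp\Big(\frac{2\pi in}d+\int_k^{n/d}\mu(t)\,dt\Big),\qquad X=r^2/d.$$

For $n\ge n_1=(k+2)d$ we have $v_n=\lambda x_n$. For these times put $h_n=\lambda|x_n|^2/2$, and put $h_*=0$. Extend $h$ backwards by $h_{n+1}-h_n=\frac12\langle v_n+v_{n+1},x_{n+1}-x_n\rangle$. This identity also holds after $n_1$.

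With $a_n=[e^{\varepsilon(n/d-k)}]$, differentiation gives

$$|x_n|+d|x_{n+1}-x_n|+d|v_n|+d^2|v_{n+1}-v_n|\lesssim ra_n.$$

Hence $|h_n|\lesssim X$, and every gap is at least $-O(X)$. For a single worker, summing the increments of $h$ also gives $\Gamma\ge-O(Xs^2/d^2)$.

For different workers, the gap has the additional term

$$(1-c_J)\langle v_n,\ x_m-2v_m/L\rangle.\tag{6}$$

Suppose that $s\le\varepsilon d$ and $n,m\ge3d$. The number $U=\int_{m/d-1}^{m/d}\mu$ satisfies $\delta\le|U|\le2\varepsilon$ and lies within angle $\pi/4$ of $-i$. Since $1/(Ld)\le\delta/A$,

$$x_m-2v_m/L=S_mU\,(1+O(\varepsilon+1/A)),\qquad v_n=-\frac{2\pi i}dS_m(1+O(\varepsilon)).$$

So (6) is nonnegative.

Suppose instead that $s\le\varepsilon d$ and $\min(n,m)<3d$. Then (6) is $O(Xe^{-2\varepsilon k})$, and it vanishes when $n=m=0$. We will take $X\le B^2$, and $B^2/(L\sigma^2)\le e^{5\ell}$. For $C$ large, the noise block therefore covers this term, by Lemma A.2.

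Altogether, the split and noise blocks have total gap at least $-O(X[s/d]^2)$. Here $*$ counts as time $\infty$.

**Paying for the start.** Add the common block given by gradient descent on $\kappa y^2/2$ from $y=B$, where $\kappa=1/(2n_1)\le L/4$. Its gaps are at least $\frac\kappa4(y_n-y_m)^2$. If $\min(n,m)<n_1$, this is

$$\gtrsim\kappa B^2[\kappa s]^2\gtrsim\frac{B^2}{k^3d}[s/d]^2.$$

Choose $X=cB^2/(k^3d)$ with $c$ small. The total gap of every such pair is then $\gtrsim X[s/d]^2$.

If both times are at least $n_1$, the split block agrees with a quadratic. For any two workers, its gap is then at least $\frac\lambda4(|x_n|-|x_m|)^2$. Here $|x_n|=|x_{n_1}|e^{\gamma(n-n_1)/d}$ and $\lambda|x_{n_1}|^2\asymp\delta X$.

Thus Lemma A.3 applies with $n_0=n_1$, $T=\lceil d/\delta^2\rceil$, $\rho_*=1$ and $E\asymp\delta X$. Both $n_1$ and $T$ are at most $N/4$, since $d\le N/(C_0\ell^2)$ and $K^2\le N/d$. The error is $\gtrsim Xd/(\delta N)\asymp KB^2/(\ell^3N)$. □

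### A.4. The term $KL\sigma^2d$

The gap of the noise block grows linearly with the lag only up to lag $1/L$. We extend this growth to lag $d$ by switching on oscillations of successively lower frequency.

For two states of the same worker, put $t=\operatorname{dist}(s,d\mathbb Z)$ and $p=s/d$. For different workers, put $t=p=\infty$. In this subsection $*$ coincides with the initial state.

**Lemma A.4.** *Let $\omega=2\pi q/d$ for an integer $q\ge1$. Suppose that $0<\delta\le\varepsilon$ and $\omega\le\varepsilon L\delta$, and let $X>0$ and $n_0\ge0$. Call a time $n$ "off" if $n\le n_0$, and "on" if $n\ge n_0+3d/\delta$. Put $D=[\omega t]^2+[\delta p]^2$. There is a sum of split and common blocks, called an oscillator, that vanishes at off times and satisfies:*

*(a) $\Gamma\ge-CX(D+[\omega t])$ for all pairs;*

*(b) $\Gamma\ge cXD-C\delta X[\omega t]$ if one time is on and the other is on or off.*

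*The constants $c,C>0$ do not depend on $\varepsilon$, provided that $\varepsilon$ is small.*

*Proof.* We work with square-integrable complex functions of two independent variables: $q'$, uniform on $\{q,\dots,2q\}$, and $a$, uniform on $[1,2]$. Write $\operatorname{av}$ for their mean. Put

$$\omega'=2\pi q'/d,\qquad\omega_\pm=\omega'\pm a\delta/d\asymp\omega,\qquad u=\delta(n-n_0)/d,\qquad r^2=X/(\omega\delta).$$

Define real functions $X',Y'$ by

$$X'+iY'=r^2(1-e^{-i\omega_-})(1-e^{ia\delta})=4r^2\sin\tfrac{\omega_-}2\,\sin\tfrac{a\delta}2\;e^{i(a\delta-\omega_-)/2}.$$

Then $X'\asymp X$ and $0\le Y'\lesssim\delta X$. Let $\kappa^2=Y'/\sin\omega_+\lesssim r^2\delta^2$. The oscillator has three parts:

1. a split block with $S_n=e^{i\omega'n}\,r\chi(u)e^{-iau}$;
2. a common block with position $e^{i\omega'n}\,\kappa\chi(u)e^{iau}$;
3. a common block in $\mathbb C$ with position $e^{i\omega n}\,b\chi'(u)e^{\pm iu}$, where the sign and $b^2\lesssim X/\omega$ are chosen below.

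Removing the factors $e^{i\omega'n}$ and $e^{i\omega n}$ leaves smooth envelopes $\hat x(u)$ and $\hat v(u)$. Explicitly, let $y(u)$ be the envelope displayed for a part. Its gradient envelope is $y(u)-e^{i\omega'}y(u+\delta/d)$, with $\omega'=\omega$ in part 3. Its position envelope is $y(u)-y(u-\delta)$ in part 1, and $y(u)$ otherwise. Up to constants, the norms of the envelopes are bounded as follows.

| Part | $\hat x$ and $\hat x'$ | $\hat v$ and $\hat v'$ |
|---|---|---|
| 1 | $r\delta$ | $r\omega$ |
| 2 | $r\delta$ | $r\delta\omega$ |
| 3 | $\sqrt{X/\omega}$ | $\sqrt{X\omega}$ |

In each row the product is $O(X)$, and the square of the last entry is $O(\varepsilon LX)$.

Define the values by $h(u)=\int_0^u\langle\hat v,\hat x'\rangle$. For $u\ge3$, the three parts contribute $\operatorname{av}(aY')$, $-\operatorname{av}(aY')$ and $0$ to the integrand. So $h$ is constant there, and $|h|\lesssim X$ everywhere. At on times, $\langle v,x\rangle$ is also constant, and it is of order $X$.

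Part 3 contributes $\mp b^2\big(\sin\omega\int\chi'^2+O(\delta\omega)\big)$ to $h(3)$. We can therefore choose its sign and $b^2\lesssim X/\omega$ so that $h=\frac12\langle v,x\rangle$ at on times.

*Proof of (a).* Every gap is $O(X)$ in modulus, which settles the case of different workers. For a single worker, the definition of $h$ gives

$$\big|h(u')-h(u)-\langle\hat v(u),\hat x(u')-\hat x(u)\rangle\big|\lesssim X[\delta p]^2.$$

Restoring the oscillating factors changes this by $O(X[\omega t])$, since $|1-e^{i\omega's}|\lesssim[\omega t]$. The squared gradient term of $\Gamma$ is $O(\varepsilon XD)$. This proves (a).

*Proof of (b).* If one time is off, the gap in either direction is $\frac12\langle v,x\rangle-|v|^2/L\gtrsim X$.

Now let both times be on. Put $\phi=\omega'(m-n)$ and $\theta=a\delta(m-n)/d$. For a single worker, direct substitution gives

$$\Gamma=\operatorname{av}\Big(X'(1-\cos(\phi-\theta))+\kappa^2(1-\cos\omega_+)(1-\cos(\phi+\theta))+2Y'\sin\phi\cos\theta\Big)-O(\varepsilon XD).$$

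The middle term is nonnegative, and the third is $O(\delta X[\omega t])$. The elementary bounds for the Dirichlet kernel and for $\sin(x)/x$ give

$$1-|\operatorname{av}e^{i\phi}|\gtrsim[\omega t]^2,\qquad1-|\operatorname{av}e^{i\theta}|\gtrsim[\delta p]^2.$$

By independence, $1-|\operatorname{av}e^{i(\phi-\theta)}|\gtrsim D$. This proves (b) for a single worker.

For different workers, the same substitution gives

$$\Gamma\ge\operatorname{av}\big(X'(1-c_J\cos(\phi-\theta))\big)-O(\varepsilon X).$$

Let $D_0$ be the single-worker value of $D$ at these times. Since $|c_J|\le1$, the mean is $\gtrsim XD_0$. If $D_0$ is below a small absolute constant, all the cosines are positive, and the mean is $\gtrsim X$ because $c_J<0$. In both cases $\Gamma\gtrsim X$. □

**The cascade.** Let $M$ be the largest integer with $\omega_0:=2^M\cdot2\pi/d\le\varepsilon^2L$. Then $2\le M\lesssim\log(Ld)$. Put $\Phi=\varepsilon^2L\sigma^2$, and let $R$ be a large absolute integer, chosen before $A$. We use the following oscillators.

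- Each level $i=1,\dots,M$ has $R$ oscillators, with $\omega_i=2^{-i}\omega_0$ and $\delta_i=\varepsilon(2^{-i}+1/M)$.
- Level $M+1$ has $R_*=\lfloor\varepsilon R/\delta_{M+1}\rfloor$ oscillators, with $\omega_{M+1}=2\pi/d$ and $\delta_{M+1}=A/K$.

At level $i$ we take $X_i=\Phi/(R\omega_i)$.

For large $K_0$ and $C_0$ we have $K\ge AM/\varepsilon$, so the $\delta_i$ decrease and $R_*\ge2$. If $A\ge2\pi/\varepsilon$, every oscillator meets the hypotheses of Lemma A.4. The sum of $\delta$ over all oscillators is at most $3\varepsilon R$.

Switch the oscillators on one at a time, in order of level, starting at time $d$. For large $A$ and $C_0$, this is finished by time

$$d+4dRM^2/\varepsilon+4\varepsilon RdK^2/A^2\le\lfloor N/4\rfloor.$$

**All gaps are nonnegative.** Fix a pair of states. If both times are at most $d$, only the noise block contributes. Otherwise, let $l$ be the level of the last oscillator that is not off at the later time.

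At most two oscillators are being switched on at one of the two times. Each of the others either contributes zero or satisfies (b). Every level below $l$ has at least $R-1$ oscillators that satisfy (b). Define

$$\Sigma=\Phi\Big(\min\{t,1/\omega_0\}+\frac{[p]^2}{\omega_0}+\sum_{1\le i<l}\frac{[\omega_it]^2+[\delta_ip]^2}{\omega_i}\Big).$$

Since $\Phi/\omega_0\le2\sigma^2$ and $1/L\le d$, Lemma A.2 supplies the first two terms up to a constant. The positive terms of (b) at levels below $l$ supply the rest. Together they contribute at least $c\Sigma$, with $c$ independent of $R$ and $\varepsilon$. Moreover,

$$\Phi\min\{t,1/\omega_l\}\le2\Sigma,\qquad\Phi[\delta_ip]^2/\omega_i\le2\Sigma\quad(1\le i\le l).\tag{7}$$

The first inequality is immediate if $t\le1/\omega_0$. Otherwise it follows from the largest index $0\le i<l$ with $\omega_it\ge1$. The second follows from the term of index $i-1$, because the $\delta_i$ decrease.

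By (a) and (7), the oscillators being switched on cost $O(\Sigma/R)$. The negative terms of (b) sum to at most $3C\varepsilon\Phi\min\{t,1/\omega_l\}=O(\varepsilon\Sigma)$. For large $R$ and small $\varepsilon$, the total gap is nonnegative.

**The surplus.** We have not used the positive terms of level $M+1$. If the later time exceeds $\lfloor N/4\rfloor$, they add at least

$$c(R_*-1)X_{M+1}[\delta_{M+1}p]^2\asymp KL\sigma^2d\,[\delta_{M+1}p]^2.$$

Take $n_0=T=\lfloor N/4\rfloor$ and $\rho_*=0$. Since $T\ge d/\delta_{M+1}$, we have $|\rho_n-\rho_m|\le[\delta_{M+1}p]$. Lemma A.3 now gives error $\gtrsim KL\sigma^2d$. This completes the proof of Theorem 3.2. □

### A.5. Proof of Corollary 3.3

We return to the original units. Let $a(\eta)=B^2/(\eta N)+\eta^2L\sigma^2d$. On $(0,\frac1{4L}]$ we have $a(\eta)\gtrsim\Lambda$. This is attained up to constants at

$$\eta_0=\min\Big\{\frac1{4L},\Big(\frac{B^2}{L\sigma^2dN}\Big)^{1/3}\Big\}.$$

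**Upper bound.** With $\eta=\min\{\eta_0,\frac1{Ld},\frac{B\sqrt J}{\sigma\sqrt N}\}$, Theorem 3.1 gives $O(\sigma B/\sqrt{JN}+\Lambda+LB^2d/N)$.

If $\Lambda\sqrt{N/d}<LB^2d/N$, take $\eta=\eta_0$ instead. Then $B^2/(\eta_0N)\lesssim LB^2d/N$, so $\eta_0Ld\gtrsim1$. Hence $\eta_0\sigma^2/J\lesssim a(\eta_0)$, and the error is $O(\Lambda\sqrt{N/d})$.

If the chosen stepsize is below $1/(LN)$, then $\Psi\gtrsim LB^2$. In that case, letting $\eta\to0$ gives error at most $LB^2/2$.

**Lower bound.** For stepsizes in the range of Theorem 3.2, use

$$\frac{\eta\sigma^2}J+\frac{B^2}{\eta N}\ge\frac{\sigma B}{\sqrt{JN}},\qquad Ka(\eta)\gtrsim\min\Big\{\frac{LB^2d}N,\ \Lambda\sqrt{\frac Nd}\Big\}.$$

For $\frac1{4L}<\eta\le\frac3L$, apply Theorem 3.2 with smoothness $1/(4\eta)$, which lies in $[L/12,L]$. For $\eta<\frac1{LN}$, the noiseless function $Lw^2/4$, started at $B$, keeps all iterates at least $B/2$. For $\eta>\frac3L$, the noiseless function $Lw^2/2$ gives

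$$|\hat w|\ge B\,\frac{(\eta L-1)^N-1}{N\eta L}\ge B.$$

In the last two cases the error is $\gtrsim LB^2$. □
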